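# Semiglobal Exponential Stability and Sharp Approximation Rates for DeepONet-LSTM Output Feedback Control of Reaction Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Qi and Jiang replaced the backstepping output feedback law of a reaction diffusion PDE by a DeepONet-LSTM and obtained stability up to a residual error. This paper removes the residual and determines the size of the network. Given bounds on the reaction coefficient and on the initial state, we construct one sampled-data DeepONet-LSTM, fed with local averages of the coefficient, that exponentially stabilizes every admissible plant. It reproduces the backstepping closed loop for all time with relative error $\varepsilon$. It uses $O(\varepsilon^{-1/2})$ sensors, $O(\log^2(1/\varepsilon))$ cells, $O(\varepsilon^{-1/2}\log^4(1/\varepsilon))$ weights and a sampling period of order $\varepsilon^4$. Among time-invariant recurrent controllers that have linear sensors and are differentiable at a zero equilibrium, the orders for the sensors, the memory and the sampling period are optimal. The weight count is optimal up to the logarithmic factor. The results concern the existence of weights and do not address training or weight magnitudes.

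**Index Terms.** Reaction diffusion PDE, backstepping, output feedback, DeepONet, LSTM, exponential stability, approximation rates.

## I. Introduction

Backstepping stabilizes a reaction diffusion PDE from a boundary measurement by means of two kernel equations and a PDE observer [2], [3]. Zhang, Qi and Jiang [1] proposed to replace this whole compensator by one network, in which a DeepONet encodes the coefficient and an LSTM processes the measurement. Their main theorem is the practical stability estimate
$$\|u(t)\|^2\le M_1e^{-\alpha_1t}\|u_0\|^2+\kappa_1\varepsilon^2 .$$
Its proof needs the control error to stay below $\varepsilon$ for all $t\ge0$, whereas their approximation theorem concerns a finite interval. The estimate is therefore conditional. It also leaves open whether the state tends to zero and how large the network must be.

Neural operators entered backstepping design in [4], [5]. Learning the gains preserves exponential stability on compact coefficient classes [5], [6], but the output feedback of [5] still integrates a PDE observer online. Learning the feedback map itself gives semiglobal practical stability in [4], [7]. For a given reaction diffusion plant, [8] provides sufficient conditions for local exponential stability under a neural controller.

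Finite-dimensional linear compensators designed from the eigenfunctions of a given plant are also available [9], including sampled-data versions [10]. Rational approximations of PDE transfer functions with finite-frequency error bounds are constructed in [11]. The question here is different: one network must serve a noncompact family of plants and follow a prescribed infinite-dimensional design on the whole time axis.

This paper makes three contributions.

- The output feedback operator is written in terms of two stable convolution kernels that depend only on the Dirichlet spectrum. Fewer than $m$ local averages of a bounded continuous coefficient determine their transforms to order $m^{-2}$, and a network with $O(m\log^4m)$ weights computes the approximation (Theorem 1).
- One DeepONet-LSTM with standard gates and a zero-order hold gives exponential stability at any rate below the nominal rate $\pi^2$, with an all-time tracking bound. This holds on a full ball of $C([0,1])$ and on any prescribed ball of initial states (Theorem 2).
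- Matching lower bounds hold for the sensors, the memory and the sampling period of recurrent controllers that are differentiable at a zero equilibrium. In this class, point sensors as used in [1] cannot give small error on the full ball (Theorem 3).

Several tools are borrowed. These are coprime factorization and the small-gain argument [12], fixed filters with plant-dependent output weights [13], exponential sums from contour quadrature [14], fast products of polynomial transfer matrices [15], and the emulation of arithmetic by tanh neurons [16]. The memory bound uses Newman's argument for $|x|$ [17]. The sensor bound uses indistinguishable coefficients, as in the study of Sturm–Liouville eigenvalues from point values in [18].

Section II recalls the backstepping design and Section III analyzes the output feedback operator. Section IV constructs its approximation. Section V proves exponential stability, Section VI proves the lower bounds, and Section VII concludes.

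### Notation

Fix $B>0$ and $0<\omega<\omega_1<\omega_2<\pi^2$, and set
$$\mathcal K=\{\lambda\in C([0,1]):\|\lambda\|_\infty\le B\},\qquad \Sigma=\{s:|\arg(s+\omega_2)|<3\pi/4\}.$$
The norm of $L^2(0,1)$ is $\|\cdot\|$, and $(f,g)=\int_0^1fg\,dx$. We write $\langle s\rangle=1+|s|$ and $\rho=\sqrt s$ with $\operatorname{Re}\rho\ge0$. A tilde denotes the Laplace transform and $*$ denotes convolution on $[0,t]$. Positive constants $c,C$ depend only on $B$ and the three rates.

## II. Backstepping Output Feedback for a Reaction Diffusion PDE

For $\lambda\in\mathcal K$ and $u(\cdot,0)=u_0\in L^2(0,1)$, the plant and its measurement are
$$u_t=u_{xx}+\lambda(x)u,\quad u(0,t)=0,\quad u(1,t)=U(t),\quad p(t)=u_x(0,t).\tag{1}$$
On $0\le y\le x\le1$, the control and observer kernels solve
$$k_{xx}-k_{yy}=\lambda(y)k,\quad k(x,0)=0,\quad k(x,x)=-\tfrac12\textstyle\int_0^x\lambda,$$
$$g_{xx}-g_{yy}=-\lambda(x)g,\quad g(1,y)=0,\quad g(x,x)=-\tfrac12\textstyle\int_x^1\lambda .$$
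With $k_1=k(1,\cdot)$ and $g_1=-g(\cdot,0)$, the compensator is
$$\hat u_t=\hat u_{xx}+\lambda\hat u+g_1\big(p-\hat u_x(0,t)\big),\quad \hat u(0,t)=0,\quad \hat u(1,t)=U(t)=(k_1,\hat u(t)).\tag{2}$$
We take $\hat u(\cdot,0)=0$, which matches a zero initial LSTM state. Then (2) defines the causal operator $U=\mathcal T[\lambda,p]$ of [1]. The solution of the nominal loop (1), (2) is denoted by $u_{\rm bs},U_{\rm bs},p_{\rm bs}$.

We use from [2], [3] that these linear systems are well posed with exponentially bounded solutions. We also use the two backstepping transformations in the following form.

- **(B1)** If $f''+\lambda f=sf$ and $f(0)=0$, then $w=f-\int_0^xk(x,y)f(y)dy$ satisfies $w''=sw$, $w(0)=0$ and $w'(0)=f'(0)$.
- **(B2)** If $w''=sw$ and $w(0)=0$, then $f=w-\int_0^xg(x,y)w(y)dy$ satisfies $f''+\lambda f-sf=g_1w'(0)$, $f(0)=0$, $f'(0)=w'(0)$ and $f(1)=w(1)$.

Both follow by differentiation when $\lambda$ is smooth. They extend to $\mathcal K$ because the kernels depend continuously on $\lambda$ in the supremum norm.

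## III. The Output Feedback Operator

Estimates are transferred to the time domain by a standard inversion lemma.

**Lemma 1 (Inversion on a sector).** Let $F$ be holomorphic on $\Sigma$, with values in $\mathbb C$ or $L^2$. Suppose $|F(s)|\le A\langle s\rangle^{-\kappa}$ with $\frac14\le\kappa\le1$. Then $F=\tilde f$, where
$$|f(t)|+t|f'(t)|\le CAt^{\kappa-1}e^{-\omega_1t},\qquad t>0.\tag{3}$$

*Proof.* Define $f(t)=\frac1{2\pi i}\int e^{st}F(s)ds$ along the rays $\arg(s+\omega_2)=\pm2\pi/3$, joined by the arc $|s+\omega_2|=1/t$. Rescaling $s+\omega_2$ by $t$ bounds the left side of (3) by $CA(1+t)t^{\kappa-1}e^{-\omega_2t}$. On a fixed contour, Fubini's theorem and Cauchy's formula give $\tilde f=F$. ∎

### A. Representation of the output feedback operator

Let $\nu$ be a real measure of total variation at most $B$. It will be either $\lambda\,dx$ or a finite sum of point masses in $(0,1)$. Let $\phi,\psi$ solve $f''+\nu f=sf$ with $\phi(0)=\psi(1)=0$ and $\phi'(0)=-\psi'(1)=1$. A subscript indicates the coefficient when needed.

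Put $S(x)=\sinh(\rho x)/\rho$. Iterating $\phi(x)=S(x)-\int_0^xS(x-y)\phi(y)d\nu(y)$ gives the entire function
$$D(s):=\phi(1)=\psi(0)=\sum_{k\ge0}(-1)^k\int_{y_1<\dots<y_k}\prod_{l=0}^kS(y_{l+1}-y_l)\,d\nu(y_1)\cdots d\nu(y_k),\tag{4}$$
where $y_0=0$ and $y_{k+1}=1$. The ordered simplex has mass at most $B^k/k!$, and $|S(x)|\le Ce^{x\operatorname{Re}\rho}/\langle\rho\rangle$. The same iteration therefore gives
$$\langle\rho\rangle|\phi|+\langle\rho\rangle^2|\phi-S|+\langle\rho\rangle|\phi'-S'|\le Ce^{x\operatorname{Re}\rho},\tag{5}$$
and likewise for $\psi(1-x)$.

Let $D_0=\sinh\rho/\rho$ and $r=D/D_0$. On $\Sigma$ we have $|D_0|\asymp e^{\operatorname{Re}\rho}/\langle\rho\rangle$ and $1+\operatorname{Re}\rho\ge c\langle\rho\rangle$. Hence
$$|r-1|\le C\langle s\rangle^{-1/2},\qquad \|\phi\|+\|\psi\|\le C\langle s\rangle^{-1/4}|D_0|\qquad(s\in\Sigma).\tag{6}$$
With $\gamma=20B+1$, (4) also gives
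$$|r-1|\le4(e^{B/|\rho|}-1)\le\tfrac12\qquad(\operatorname{Re}\rho\ge\gamma).\tag{7}$$
Finally, if $f''+\lambda f-sf=-F$ and $f(0)=0$, then integration against $\psi$ yields
$$Df'(0)=f(1)+(F,\psi).\tag{8}$$

We now divide $D_0^2$ by $D$. Let $\Gamma^-$ and $\Gamma^+$ be the parabolas $\zeta=(\gamma+iy)^2$ and $\zeta=(\gamma+2+iy)^2$, oriented by increasing $y\in\mathbb R$. Define
$$E=\frac{(D-D_0)^2}{D},\qquad I^\pm(s)=\frac1{2\pi i}\int_{\Gamma^\pm}\frac{E(\zeta)}{s-\zeta}d\zeta.\tag{9}$$
On and between the parabolas, (7) gives $|E|\le C|\rho|^{-3}$. The integrals thus converge, and Cauchy's formula gives $I^-=I^++E$ between the parabolas. Consequently
$$\begin{aligned}X&=D_0^2/D-I^-,&Y&=DI^-&&(\operatorname{Re}\rho>\gamma),\\X&=2D_0-D-I^+,&Y&=DI^++(D-D_0)^2&&(\operatorname{Re}\rho<\gamma+2)\end{aligned}\tag{10}$$
define entire functions with
$$XD+Y=D_0^2.\tag{11}$$
Set $a=1-X/D_0$ and $b=-Y/D_0$. Both are holomorphic on $\Sigma$. Let $\mathcal R(s)$ be the resolvent of $\partial_x^2+\lambda$ with Dirichlet conditions.

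**Proposition 1 (Representation of the operator).** Let $\lambda\in\mathcal K$. Then $I^-=-(k_1,\mathcal Rg_1)$ for $\operatorname{Re}\rho>\gamma$. If $p$ has a Laplace transform, then $U=\mathcal T[\lambda,p]$ satisfies, for large $\operatorname{Re}s$,
$$X\tilde U+Y\tilde p=0,\qquad\text{equivalently}\qquad \tilde U=a\tilde U+b\tilde p.\tag{12}$$

*Proof.* Apply (B1) to $\phi$. Then apply (B2) to $S$ and use (8). This gives
$$(k_1,\phi)=D-D_0,\qquad(g_1,\psi)=D_0-D.$$
The kernel of $\mathcal R$ is $\phi(\min(x,y))\psi(\max(x,y))/D$. The eigenvalues $\mu_n$ are the simple zeros of $D$, and the spectral projections have kernels $\phi(x,\mu_n)\psi(y,\mu_n)/D'(\mu_n)$. Therefore
$$-(k_1,\mathcal Rg_1)=\sum_n\frac{D_0(\mu_n)^2}{D'(\mu_n)(s-\mu_n)}.$$
Close $\Gamma^-$ along $\operatorname{Im}\sqrt\zeta=\pm(n+\frac12)\pi$, where $E=O(n^{-3})$ by (5). The residue theorem identifies the sum with $I^-(s)$.

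Let $e=p-\hat u_x(0,\cdot)$. The transform of $\hat u$ is $\phi\tilde U/D+\tilde e\,\mathcal Rg_1$. Pairing it with $k_1$ gives $D_0\tilde U=-Y\tilde e$, and applying (8) to it gives $D_0\tilde e=D\tilde p-\tilde U$. Eliminating $\tilde e$ and using (11) proves (12). ∎

**Remark 1.** By Hadamard's theorem and (6), $D$ is determined by its zeros. Coefficients with the same Dirichlet spectrum therefore induce the same operator $\mathcal T$.

### B. Dependence of the operator on the coefficient

Let $\Lambda_i$ be the piecewise linear hat functions of the grid $x_i=i/m$, where $m\ge2$. Define
$$w_i=\int_0^1\lambda\Lambda_i\,dx\quad(1\le i<m),\qquad\nu=\sum_iw_i\delta_{x_i}.\tag{13}$$
Thus $mw_i$ is a local average of $\lambda$, and $\sum|w_i|\le B$.

**Proposition 2 (Second-order accuracy of local averages).** On $\Sigma$, for both $\lambda$ and $\nu$,
$$|a|\le C\langle s\rangle^{-1/2},\qquad|b|\le C\langle s\rangle^{-1}.\tag{14}$$
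Moreover,
$$|a_\lambda-a_\nu|\le Cm^{-2},\qquad|b_\lambda-b_\nu|\le Cm^{-2}\langle s\rangle^{-3/4}.\tag{15}$$

*Proof.* For $s\in\Sigma$ we use (10) in the form
$$\begin{aligned}a&=1-1/r+I^-/D_0,&b&=-rI^-&&(\operatorname{Re}\rho\ge\gamma+1),\\a&=r-1+I^+/D_0,&b&=-rI^+-D_0(r-1)^2&&(\operatorname{Re}\rho<\gamma+1).\end{aligned}\tag{16}$$
The second region is bounded. Let $I$ be the integral used at $s$. Factoring $s-\zeta=(\rho-\sqrt\zeta)(\rho+\sqrt\zeta)$ shows that, on its contour,
$$|s-\zeta|\ge c(\langle s\rangle+y^2).\tag{17}$$
Since $|E\,d\zeta|\le C\langle y\rangle^{-2}dy$, we get $|I|\le C/\langle s\rangle$. With (6) and (7), this proves (14).

The Wronskian identity for any two coefficients is
$$D_\lambda-D_\nu=-\int_0^1f\,(\lambda\,dx-d\nu),\qquad f=\phi_\lambda\psi_\nu.\tag{18}$$
For the measure (13), $\int f\,d\nu$ is the integral of $\lambda$ times the piecewise linear interpolant of $f$. Let $H$ vanish at the grid points and solve $H''=\lambda$ in each cell, so that $|H|\le B/(8m^2)$. Integrating by parts in each cell gives $D_\lambda-D_\nu=-\int Hf''$, where $f''$ is taken cellwise. By (5),
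$$f''=2\phi_\lambda'\psi_\nu'+(2s-\lambda)f=-2\cosh(\rho(2x-1))+O\big(e^{\operatorname{Re}\rho}/\langle\rho\rangle\big).$$
Integration in $x$ gives $|r_\lambda-r_\nu|\le Cm^{-2}$ on $\Sigma$. On $\Gamma^\pm$, Plancherel's theorem gives $\|D_\lambda-D_\nu\|_{L^2(dy)}\le Cm^{-2}$.

Next,
$$E_\lambda-E_\nu=(D_\lambda-D_\nu)\Big(1-\frac1{r_\lambda r_\nu}\Big),\tag{19}$$
and the last factor is $O(1/\langle y\rangle)$ on $\Gamma^\pm$. By (17) and the Cauchy–Schwarz inequality,
$$|I_\lambda-I_\nu|\le C\int_{\mathbb R}\frac{|D_\lambda-D_\nu|}{\langle s\rangle+y^2}dy\le Cm^{-2}\langle s\rangle^{-3/4}.$$
Substitution into (16) proves (15). ∎

Let $\alpha,\beta$ be the inverse transforms of $a_\lambda,b_\lambda$. They are real and satisfy (3) with $\kappa=\frac12$ and $\kappa=1$, respectively. The compensator is then $U=\alpha*U+\beta*p$.

**Lemma 2 (Estimates for the nominal loop).** For $\lambda\in\mathcal K$ and $t>0$,
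$$\|u_{\rm bs}\|+|U_{\rm bs}|+t^{3/4}\big(|U_{\rm bs}'|+|p_{\rm bs}|+t|p_{\rm bs}'|\big)\le Ce^{-\omega_1t}\|u_0\|.$$

*Proof.* By (8), $D\tilde p=\tilde U+(u_0,\psi)$. Together with (11) and (12), this gives
$$\tilde U_{\rm bs}=b\,(u_0,\psi)/D_0,\qquad\tilde p_{\rm bs}=(1-a)(u_0,\psi)/D_0.\tag{20}$$
On $\Sigma$ these are bounded by $C\langle s\rangle^{-5/4}\|u_0\|$ and $C\langle s\rangle^{-1/4}\|u_0\|$. Apply Lemma 1 to $\tilde U_{\rm bs}$, $s\tilde U_{\rm bs}$ and $\tilde p_{\rm bs}$.

The function $\tilde u_{\rm bs}$ solves a linear ODE in $x$ with Cauchy data $(0,\tilde p_{\rm bs})$. It is therefore holomorphic on $\Sigma$ and $O(\|u_0\|)$ on bounded subsets. For large $s\in\Sigma$ it equals $\phi\tilde U_{\rm bs}/D+\mathcal Ru_0$, whose norm is at most $C\|u_0\|/|s|$. Lemma 1 applies again. ∎

## IV. DeepONet-LSTM Approximation of the Operator

### A. The architecture

We use the architecture of [1] with the sensors (13) in place of point values. A branch network acts on $(w_i)$, and a trunk network is evaluated on the grid. An embedding network maps their combination to $\mathbf z\in\mathbb R^{d_z}$. These are feedforward tanh networks with affine outputs, and skip connections are allowed. By weights we mean nonzero weights and biases.

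If $m>d_z$, we can arrange that $\mathbf z$ equals the branch output at a cost of $O(d_z^2)$ weights. Indeed, take $d_z$ steep tanh steps located just to the left of $x_1,\dots,x_{d_z}$ as trunk functions. Their values at these points form an invertible matrix, and a linear embedding applies its inverse. It therefore suffices to construct the branch network.

Let $\tau>0$, $t_j=j\tau$ and $p_j=p(t_j)$. For $j\ge1$ the LSTM update is
$$\mathbf c_j=\sigma(\mathbf y^f_j)\odot\mathbf c_{j-1}+\sigma(\mathbf y^i_j)\odot\tanh\mathbf y^g_j,\qquad\mathbf h_j=\sigma(\mathbf y^o_j)\odot\tanh\mathbf c_j.\tag{21}$$
Here $\sigma$ is the logistic function, and the four vectors $\mathbf y_j$ are affine in $(\mathbf z,p_j,\mathbf h_{j-1})$. For $j\ge0$, the input on $[t_j,t_{j+1})$ is a linear readout $U_j$ of $\mathbf h_j$. No sample is taken at $t=0$, where an $L^2$ state has no flux. The closed loop has a unique solution, constructed one sampling interval at a time.

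### B. Approximation of the kernels

**Lemma 3 (Fixed exponential sums).** For $m\ge2$ there are $L\le C\log^2m$ nodes $s_l\in\Sigma$ with $\operatorname{Re}s_l\le-\omega_1-c$, and numbers $\varpi_l$ with $\sum|\varpi_l|\le Cm^8$, having the following property. For every $F$ as in Lemma 1 with $\kappa\in\{\frac12,1\}$,
$$\Big|f(t)-\sum_l\varpi_lF(s_l)e^{s_lt}\Big|\le CAm^{-2}t^{\kappa-5/4}e^{-\omega_1t}.$$

*Proof.* Move the inversion contour to the rays from $-(\omega_1+\omega_2)/2$ at angles $\pm2\pi/3$. There is $c_0\in(0,\frac12)$ such that, for each $s$ on these rays, the disc of radius $c_0\langle s\rangle$ about $s$ lies in $\Sigma\cap\{\operatorname{Re}z\le-\omega_1-c_0\langle s\rangle\}$.

Discard the part $|s|>m^8$, on which $\langle s\rangle^{-\kappa}\le m^{-2}\langle s\rangle^{1/4-\kappa}$. Cut the rest into $O(\log m)$ segments, each of length at most $c_0\langle s\rangle$, where $s$ is its midpoint. On each segment use the Gauss rule with $\lceil\log_2m\rceil$ nodes.

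The rule has positive weights and is exact below degree $2\lceil\log_2m\rceil$. By Taylor expansion at the midpoint, its error is at most $Cm^{-2}$ times the length of the segment times the maximum of $|F(z)e^{zt}|$ on the disc. The total error is at most
$$CAm^{-2}e^{-\omega_1t}\int_0^\infty y^{1/4-\kappa}e^{-cyt}dy,$$
which is the stated bound. ∎

**Lemma 4 (A branch network of nearly linear size).** There is a tanh network with at most $Cm\log^4m$ weights whose $4L$ outputs approximate the real and imaginary parts of $\varpi_la_\nu(s_l)$ and $\varpi_lb_\nu(s_l)$. The sum of the errors is at most $m^{-2}$ whenever $\sum|w_i|\le B$.

*Proof.* We first construct a circuit that uses only additions, multiplications and constants. Put $q=e^{-2\rho/m}$ and $v=1/(2\rho)$, so that $S(i/m)=e^{\rho i/m}v(1-q^i)$ for integers $i$. With $Z=\operatorname{diag}(1,q)$ and $e_\pm=(1,\pm1)^{\mathsf T}$, we have $1-q^i=e_+^{\mathsf T}Z^ie_-$. Hence (4) becomes
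$$(1-q^m)\,r=e_+^{\mathsf T}Z\prod_{i=1}^{m-1}\big[(\mathrm{Id}-vw_ie_-e_+^{\mathsf T})Z\big]e_-.\tag{22}$$

Regard $q,v$ as independent variables. For $|q|\le e^{-1/m}$ and $|v|\le1/\gamma$, expanding (22) as in (4) gives $|r-1|\le4(e^{2B/\gamma}-1)\le\frac12$. By Cauchy's estimates,
$$\frac{(r-1)^2}r=\sum_{k\ge2}(1-r)^k=\sum_{j,k\ge0}f_{jk}q^jv^k,\qquad|f_{jk}|\le e^{j/m}\gamma^k.$$
On $\Gamma^\pm$ we have $|q|\le e^{-2/m}$ and $|v|\le1/(2\gamma)$. Insert this series into (9), using $E=D_0(r-1)^2/r$. Then $I(s_l)$ becomes a linear combination of the $f_{jk}$ with coefficients independent of $w$. By (17), its $(j,k)$ term is at most $Ce^{-j/m}2^{-k}$. Keeping only $j<mK$ and $k<K$ causes an error of at most $Cm2^{-K}$.

The value $r(s_l)$ is computed exactly from (22) in $O(m)$ operations. Where (16) needs $1/r$, use $K$ terms of the geometric series, as (7) permits. The total error in all outputs is then at most $Cm^92^{-K}$. This is below $m^{-2}/2$ for some $K\le C\log m$.

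To compute the $f_{jk}$, work modulo $(q^{mK},v^K)$. By the fast Fourier transform, a product of polynomials of degrees below $J$ in $q$ and $K$ in $v$ costs $O(JK\log(JK))$ operations. A balanced product tree for (22) thus costs $O(mK\log^2m)$. Since $v$ divides $1-r$, multiplying by $(1-q^m)^{-1}$ and summing the powers of $1-r$ takes $O(K)$ further products. Their cost is $O(mK^3\log m)$. The $L$ linear combinations cost $O(LmK^2)$. The total is $O(m\log^4m)$.

Finally, locally uniformly as $\delta\to0$,
$$\frac{\tanh\delta x}\delta\to x,\qquad\frac{\tanh(1+\delta x)+\tanh(1-\delta x)-2\tanh1}{\delta^2\tanh''(1)}\to x^2 .$$
Since $4xy=(x+y)^2-(x-y)^2$, each operation is a locally uniform limit of networks of bounded size. The inputs range over a compact set. Replacing every operation therefore adds an error below $m^{-2}/2$ when $\delta$ is small. ∎

Let $\mathbf z$ be this output. It will act through the output gates, so define
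$$\vartheta=(\vartheta_a,\vartheta_b)=\tfrac4\delta\big(\sigma(\delta\mathbf z)-\tfrac12\big).\tag{23}$$
Fix $\delta>0$ so small that $|\vartheta-\mathbf z|_1\le m^{-2}$ on $\mathcal K$. Let $\mathbf v(t)\in\mathbb R^{2L}$ have entries $\operatorname{Re}e^{s_lt}$ and $-\operatorname{Im}e^{s_lt}$. Set $\hat\alpha=\vartheta_a^{\mathsf T}\mathbf v$ and $\hat\beta=\vartheta_b^{\mathsf T}\mathbf v$.

**Theorem 1 (Approximation on the infinite horizon).** For all $\lambda\in\mathcal K$, $u_0\in L^2$ and $t>0$,
$$|\hat\alpha-\alpha|\le Cm^{-1}t^{-3/4}e^{-\omega_1t},\qquad|\hat\beta-\beta|\le Cm^{-2}t^{-1/4}e^{-\omega_1t},\tag{24}$$
$$|(\hat\alpha-\alpha)*U_{\rm bs}|\le Cm^{-2}e^{-\omega t}\|u_0\|.\tag{25}$$

*Proof.* Let $\alpha_\nu,\beta_\nu$ be the inverse transforms of $a_\nu,b_\nu$. By (14) and Lemmas 3 and 4,
$$t^{3/4}|\hat\alpha-\alpha_\nu|+t^{1/4}|\hat\beta-\beta_\nu|\le Cm^{-2}e^{-\omega_1t}.$$
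The geometric mean of the first bounds in (14) and (15) gives $|a_\lambda-a_\nu|\le Cm^{-1}\langle s\rangle^{-1/4}$. Applying Lemma 1 to this and to the second bound in (15) proves (24).

The transform of $(\alpha_\nu-\alpha)*U_{\rm bs}$ is at most $Cm^{-2}\langle s\rangle^{-1}\|u_0\|$ by (15) and (20), so Lemma 1 bounds this convolution as required. The remaining term $(\hat\alpha-\alpha_\nu)*U_{\rm bs}$ is bounded by the display above and Lemma 2. This proves (25). ∎

## V. Exponential Stability under Neural Boundary Control

We first study a linear sampled-data loop with a disturbance. The nonlinearity of the LSTM will then be treated as such a disturbance. For a signal $P$, write $\bar P(t)=P(t_j)$ on $(t_{j-1},t_j]$.

**Lemma 5 (Estimate for the sampled-data loop).** There are $m_0,\tau_0>0$ such that the following holds for $m\ge m_0$, $\tau\le\tau_0$ and $\lambda\in\mathcal K$. Let (1) be driven by $U=U_j$ on $[t_j,t_{j+1})$, where
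$$U_j=(\hat\alpha*U+\hat\beta*\bar p)(t_j)+\Delta_j,\qquad j\ge0.\tag{26}$$
Then the errors $u^e=u-u_{\rm bs}$, $U^e=U-U_{\rm bs}$ and $p^e=p-p_{\rm bs}$ satisfy, for $t<t_{J+1}$,
$$\|u^e\|+|U^e|+|p^e|\le Ce^{-\omega t}\Big[(m^{-2}+\tau^{1/4})\|u_0\|+\max_{j\le J}e^{\omega t_j}|\Delta_j|\Big].\tag{27}$$

*Proof.* Define the residual $d=U-\alpha*U-\beta*p$, and let $\mathcal D=\sup_{t<t_{J+1}}e^{\omega t}|d(t)|$. This is finite because $U$ is locally bounded and $p$ is locally integrable. By causality we may set $U=0$ after $t_{J+1}$ and take transforms.

The error has zero initial state, so $\tilde u^e=\phi\tilde p^e$ and $\tilde U^e=D\tilde p^e$. The nominal residual vanishes, so (11) gives $\tilde d=D_0\tilde p^e$. Thus
$$\tilde p^e=\tilde d/D_0,\qquad\tilde U^e=\tilde d+(r-1)\tilde d,\qquad\tilde u^e=(\phi/D_0)\tilde d.$$
Apply Lemma 1 to $1/D_0$, $s/D_0$, $r-1$ and $\phi/D_0$, using (6). For $t<t_{J+1}$ this gives
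$$\|u^e\|+|U^e|+|p^e|+|(p^e)'|\le Ce^{-\omega t}\mathcal D.\tag{28}$$

On $[t_j,t_{j+1})$, (26) reads $d=\mathcal S(U,p)+\Delta_j$, where $\mathcal S$ is the linear map
$$\begin{aligned}\mathcal S(V,P)(t)={}&[(\hat\alpha-\alpha)*V](t_j)+[(\hat\beta-\beta)*\bar P](t_j)+[\beta*(\bar P-P)](t_j)\\&+\big\{(\alpha*V+\beta*P)(t_j)-(\alpha*V+\beta*P)(t)\big\}.\end{aligned}$$

Consider first $(V,P)=(U_{\rm bs},p_{\rm bs})$, and omit the common factor $Ce^{-\omega t}\|u_0\|$. The first term is at most $m^{-2}$ by (25). So is the second, by (24) and Lemma 2, since $t^{-1/4}*t^{-3/4}$ is constant. The third is at most $\tau^{1/4}$, because $|\beta|\le Ce^{-\omega_1t}$ and
$$\int_0^\infty e^{\omega t}|\bar p_{\rm bs}-p_{\rm bs}|dt\le C\|u_0\|\Big(\int_0^\tau t^{-3/4}dt+\tau\int_\tau^\infty t^{-7/4}dt\Big).$$
The fourth equals $U_{\rm bs}(t_j)-U_{\rm bs}(t)$ and is at most $\tau^{1/4}$ by Lemma 2.

Next take $(V,P)=(U^e,p^e)$, and omit the factor $Ce^{-\omega t}\mathcal D$. By (24) and (28), the first three terms are at most $m^{-1}$, $m^{-2}$ and $\tau$. Both $\alpha$ and $\beta$ satisfy (3) with $\kappa=\frac12$. Splitting the integral at $\tau$ as above shows that a shift by at most $\tau$ changes them by $O(\tau^{1/2})$ in $L^1(e^{\omega t}dt)$. The fourth term is therefore at most $\tau^{1/2}$.

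Altogether,
$$\mathcal D\le C(m^{-2}+\tau^{1/4})\|u_0\|+C(m^{-1}+\tau^{1/2})\mathcal D+C\max_{j\le J}e^{\omega t_j}|\Delta_j|.$$
For large $m$ and small $\tau$ the middle term is absorbed, and (28) gives (27). ∎

**Theorem 2 (Exponential stability and all-time tracking).** Let $B>0$ and $0<\omega<\pi^2$. There is $C=C(B,\omega)$ with the following property. For every $R>0$, $0<\varepsilon\le\frac12$ and $0<\tau\le\varepsilon^4/C$, there is a DeepONet-LSTM with at most
$$C\varepsilon^{-1/2}\ \text{sensors},\qquad C\log^2(1/\varepsilon)\ \text{cells},\qquad C\varepsilon^{-1/2}\log^4(1/\varepsilon)\ \text{weights}$$
such that, for all $\lambda\in\mathcal K$ and $\|u_0\|\le R$, the closed loop started from $\mathbf c_0=\mathbf h_0=0$ satisfies, for all $t\ge0$,
$$\|u(t)\|\le Ce^{-\omega t}\|u_0\|,\tag{29}$$
$$\|u(t)-u_{\rm bs}(t)\|+|U(t)-U_{\rm bs}(t)|\le\varepsilon e^{-\omega t}\|u_0\|.\tag{30}$$
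Moreover, the zero state of the plant and network together is locally exponentially stable with rate $\omega$, uniformly over $\mathcal K$.

*Proof.* Take $m\ge m_0$ of order $\varepsilon^{-1/2}$, with $m>4L$. Choose the constants so that $\tau\le\tau_0$, $e^{\omega\tau}\le2$, and the first term on the right of (27) is at most $\frac\varepsilon2e^{-\omega t}\|u_0\|$.

The vector $\big((\mathbf v*U)(t_j),(\mathbf v*\bar p)(t_j)\big)\in\mathbb R^{4L}$ is the solution, started from zero, of a recursion
$$\xi_j=A\xi_{j-1}+\mathbf b_1U_{j-1}+\mathbf b_2p_j .$$
The matrix $A$ consists of scaled rotation blocks and has $\|A\|\le e^{-\omega_1\tau}$. None of $A,\mathbf b_1,\mathbf b_2$ depends on $\lambda$.

Use two banks of $4L$ cells, $\mathbf c=(\mathbf c',\mathbf c'')$ and $\mathbf h=(\mathbf h',\mathbf h'')$, and a scale $\eta\in(0,1]$. In (21), set all input and forget gates to $\frac12$. Set the output gates to $\frac12$ in the first bank and to $\sigma(\delta\mathbf z)$ in the second. Use the readout and, in both banks, the candidate argument
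$$U_j=\frac4{\delta\eta}\mathbf 1^{\mathsf T}(\mathbf h_j''-\mathbf h_j'),\qquad\mathbf y^g_j=(4A-2\,\mathrm{Id})\mathbf h'_{j-1}+2\eta(\mathbf b_1U_{j-1}+\mathbf b_2p_j).$$
This is an LSTM of the form (21), since $U_{j-1}$ is linear in $\mathbf h_{j-1}$. It has $8L$ cells and $O(L^2)$ weights. Lemmas 3 and 4 give the stated size.

Put $\mathbf x_j=(\mathbf c_j,\mathbf h_j)/\eta$, $\xi_j=\mathbf c_j'/\eta$ and $Z_j=|\mathbf x_{j-1}|+|p_j|$. Allow any $|\mathbf x_0|\le1$. Constants $C_*$ may depend on $m,\tau,\delta$, but not on $\eta$, $\lambda$ or the initial data.

We have $\mathbf c_j''-\mathbf c_j'=2^{-j}(\mathbf c_0''-\mathbf c_0')$ and $|\mathbf x_j|\le C_*Z_j$. Using $|\tanh y-y|\le|y|^3$ and (23), we obtain for $j\ge1$
$$\xi_j=A\xi_{j-1}+\mathbf b_1U_{j-1}+\mathbf b_2p_j+e_j,\qquad U_j=\vartheta^{\mathsf T}\xi_j+e_j',\tag{31}$$
$$|e_j|+|e_j'|\le C_*\big(\eta^2Z_j^3+2^{-j}|\mathbf x_0|\big).\tag{32}$$
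Set $e_0=\xi_0$, $e_0'=U_0-\vartheta^{\mathsf T}\xi_0$ and $\mathcal E_J=\max_{j\le J}e^{\omega t_j}(|e_j|+|e_j'|)$. Then (26) holds with
$$\Delta_j=\vartheta^{\mathsf T}\sum_{i\le j}A^{j-i}e_i+e_j',\qquad\max_{j\le J}e^{\omega t_j}|\Delta_j|\le C_*\mathcal E_J.$$

Let $\mathcal N=\|u_0\|+|\mathbf x_0|\le R+1$. Lemmas 2 and 5 bound $U_j$ for $j\le J$ and, by continuity of $p$, bound $p_j$ for $1\le j\le J+1$. Then (31) bounds $\xi_j$ for $j\le J$. Since $|\mathbf x_j|\le C_*(|\xi_j|+2^{-j}|\mathbf x_0|)$, we get
$$e^{\omega t_j}Z_j\le C_*(\mathcal N+\mathcal E_J),\qquad1\le j\le J+1.\tag{33}$$
By (32), there is a fixed constant $C_1$ of type $C_*$ with
$$\mathcal E_0\le C_1|\mathbf x_0|,\qquad\mathcal E_{J+1}\le C_1|\mathbf x_0|+C_1\eta^2(\mathcal N+\mathcal E_J)^3.$$
If $\eta C_1(C_1+2)^3(R+1)^2\le1$, induction gives $\mathcal E_J\le C_1|\mathbf x_0|+\eta\mathcal N$ for every $J$.

By (27), (33) and Lemma 2, both $\|u(t)\|$ and $|\mathbf x_j|$ are at most $C_*e^{-\omega t}\mathcal N$ on $[t_j,t_{j+1})$. This proves the last assertion. When $\mathbf x_0=0$, the disturbance term in (27) is at most $C_*\eta e^{-\omega t}\|u_0\|$. Decreasing $\eta$ gives (30), and Lemma 2 then gives (29). ∎

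**Remark 2.** For stability alone, take $\varepsilon=\frac12$. The size then depends only on $B$ and $\omega$, and $R$ affects only the scale $\eta$. Global stability is impossible when $B>\pi^2$. Indeed, the LSTM output is bounded, while for $\lambda\equiv B$ the mode $y=(u,\sin\pi x)$ obeys $\dot y=(B-\pi^2)y+\pi U$.

**Remark 3.** On an equicontinuous subset of $\mathcal K$, such as the family simulated in [1], (29) and (30) also hold with point sensors. Compute (13) from the linear interpolant of $\lambda$ on a sufficiently fine grid. This is a linear layer, and by uniform continuity it at most doubles the error in Lemma 4. The numbers of sensors and weights then depend on the subset.

## VI. Optimality of the Rates

A *recurrent controller* with $m$ sensors, $n$ states and period $\tau$ has the form
$$\mathbf x_0=0,\qquad\mathbf x_j=F(\mathbf x_{j-1},p_j;\ell(\lambda))\in\mathbb R^n,\qquad U=G(\mathbf x_j;\ell(\lambda))\ \text{ on }[t_j,t_{j+1}).$$
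Here $\ell:C([0,1])\to\mathbb R^m$ is any linear map. For each value of $\ell(\lambda)$, the maps $F$ and $G$ vanish and are differentiable at the origin. Their dependence on $\ell(\lambda)$ is arbitrary. Every network of Section IV-A whose zero state is an equilibrium belongs to this class, with two states per cell.

Put $M=rb$. By (20), $\tilde U_{\rm bs}$ is $M$ times the transform $(u_0,\psi)/D$ of the uncontrolled output.

**Lemma 6 (High-frequency expansion).** For $\lambda\equiv B$ there is $\kappa_0>0$ such that, as $s\to\infty$ in $\Sigma$,
$$M(s)=-\kappa_0s^{-1}+\kappa_0Bs^{-3/2}+O(|s|^{-2}).\tag{34}$$

*Proof.* The explicit kernel [2] is $k_1(y)=-By\,I_1(\varsigma)/\varsigma$, where $\varsigma=\sqrt{B(1-y^2)}$ and $I_1$ is the modified Bessel function. Also $g(x,y)=k(1-y,1-x)$, so $g_1(x)=-k_1(1-x)$. Both gains are smooth, $k_1(0)=g_1(1)=0$, and $\kappa_0:=-(k_1,g_1)>0$.

The function $g_1-g_1(0)\psi/D$ vanishes at both endpoints. Hence
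$$s\mathcal Rg_1=g_1-g_1(0)\psi/D+\mathcal R(g_1''+Bg_1).$$
For large $s\in\Sigma$ we have $|\psi/D|\le Ce^{-x\operatorname{Re}\rho}$. As $|k_1(x)|\le Cx$, it follows that $(k_1,\psi/D)=O(|s|^{-1})$. Proposition 1 then gives $I^-=\kappa_0/s+O(|s|^{-2})$. Finally, $M=-r^2I^-$ and
$$r=D_0(s-B)/D_0(s)=1-B/(2\rho)+O(|s|^{-1}).\qquad∎$$

**Theorem 3 (Lower bounds).** For each $B>0$ there are $c,C,\varepsilon_0>0$ with the following property. Let $R>0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a recurrent controller satisfies, in closed loop,
$$|U(t)-U_{\rm bs}(t)|\le\varepsilon\|u_0\|\qquad(t\ge0,\ \lambda\in\mathcal K,\ \|u_0\|\le R).\tag{35}$$
Then
$$\tau\le C\varepsilon^4,\qquad n\ge c\log^2(1/\varepsilon),\qquad m\ge c\varepsilon^{-1/2}.$$
Moreover, $\ell$ cannot consist only of point evaluations, whatever their number.

*Proof.* **Step 1: the sampling period.** Take $\lambda\equiv B$. By (34), Lemma 1 applies with $\kappa=\frac12$ to $s\big(M+\kappa_0/(s+\pi^2)\big)$. The inverse transform of $M$ therefore tends to $-\kappa_0$ as $t\to0$. It is at most $-\kappa_0/2$ on some interval $(0,t_*]$ with $t_*\le1$.

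The state $\sqrt2\sin k\pi x$ has uncontrolled output $\sqrt2k\pi e^{(B-k^2\pi^2)t}$. It thus gives $|U_{\rm bs}(t)|\ge c/k$ when $t\le t_*$ and $k\ge t^{-1/2}$. By Parseval's identity, the functional $u_0\mapsto U_{\rm bs}(t)$ has norm at least $ct^{1/4}$. Since $U=0$ on $[0,\tau)$, (35) gives $c\min(\tau,t_*)^{1/4}\le\varepsilon$. For small $\varepsilon_0$ this is the first bound.

**Step 2: linearization.** Fix $\lambda\in\mathcal K$. Let $\mu$ be its largest eigenvalue and $\varphi$ the normalized eigenfunction. Then $|\mu|\le B+\pi^2$, and $\chi:=\varphi'(0)=1/\|\phi(\cdot,\mu)\|\ge c$.

Take $u_0=\theta\varphi$, divide (35) by $\theta$, and let $\theta\downarrow0$. Each $U_j$ is a finite composition of maps differentiable at zero. Hence $|U-U_{\rm bs}|\le\varepsilon$ holds for the linearized controller with $u_0=\varphi$. Its transfer function $\mathcal C(z)$ is rational of degree at most $n$ and depends only on $\ell(\lambda)$.

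Let $P$ be the inverse transform of $1/D$. By (7) and Lemma 1 on a translate of $\Sigma$, $|P(t)|\le Ce^{Ct}$. The samples are
$$p_j=\chi e^{\mu t_j}+\sum_{i<j}P_{j-i}U_i,\qquad P_k=\int_{t_{k-1}}^{t_k}P\,dt .$$
Choose $s_*=s_*(B)$ large, and consider real $s\in[s_*,1/\tau]$. We may assume $|M/D|\le\frac12$ there. We have
$$P_\tau:=\sum_{k\ge1}P_ke^{-st_k}=1/D(s)+O(\tau).$$
Moreover, $|\tilde U-\tilde U_{\rm bs}|\le\varepsilon/s$, $\tilde U_{\rm bs}=M\chi/(s-\mu)$ and $|M|\le C/s$. Therefore
$$M_\tau:=\frac{\sum_{j\ge1}U_je^{-st_j}}{\sum_{j\ge1}\chi e^{(\mu-s)t_j}}=\frac{s\tilde U}{1-e^{-s\tau}}\cdot\frac{e^{(s-\mu)\tau}-1}\chi=M+O(\varepsilon+\tau).$$
The loop identity $M_\tau=\mathcal C(e^{s\tau})(1+P_\tau M_\tau)$ holds as a power series in $e^{-s\tau}$, and hence here by meromorphic continuation. Using Step 1, we obtain
$$|\mathcal C(e^{s\tau})-T_\lambda(s)|\le C\varepsilon\quad(s_*\le s\le1/\tau),\qquad T_\lambda:=\frac M{1+M/D}.\tag{36}$$

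**Step 3: the memory.** For $\lambda\equiv B$, the function $T_\lambda$ also has the expansion (34) on the positive axis. For $x\in[\varepsilon^{-1/8},\varepsilon^{-1/4}]$, put $s=\tau^{-1}\log(1+\tau x^2)$. By Step 1, $s\in[s_*,1/\tau]$ and $1/s=x^{-2}+O(\tau)$. Thus (36) gives
$$\mathcal F(x):=\frac{x^4\mathcal C(1+\tau x^2)+\kappa_0x^2}{\kappa_0B}=x+O(1).$$
Write $\mathcal F=Q_1/Q_2$ with even polynomials of degree at most $2n+4$, and let $W=Q_1+xQ_2$. On the chosen interval,
$$\Big|\frac{W(-x)}{W(x)}\Big|=\Big|\frac{\mathcal F-x}{\mathcal F+x}\Big|\le C\varepsilon^{1/8}.$$

Following [17], for each nonzero root $\zeta$ of $W$ we use
$$\Big|\frac{x+\zeta}{x-\zeta}\Big|\ge\frac{|x-|\zeta||}{x+|\zeta|},\qquad\int_0^\infty\log\frac{|x-|\zeta||}{x+|\zeta|}\,\frac{dx}x=-\frac{\pi^2}2 .$$
The last integrand is negative. Integrating $\log|W(-x)/W(x)|$ against $dx/x$ over the chosen interval therefore gives
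$$-\tfrac{\pi^2}2(2n+5)\le\tfrac18\log(1/\varepsilon)\,\log(C\varepsilon^{1/8}).$$
This is the second bound.

**Step 4: point sensors.** By (34), fix $s_0\ge s_*$ with $T_B(s_0)\ne0$, and put $\Phi(\lambda)=T_\lambda(s_0)$. Then $\Phi(0)=0$, because $E=0$ for $\lambda=0$. For small $\varepsilon$, (36) gives
$$\ell(\lambda)=\ell(\lambda')\quad\Longrightarrow\quad|\Phi(\lambda)-\Phi(\lambda')|\le C\varepsilon.\tag{37}$$
The number $\Phi$ is a smooth function of $D(s_0)$ and $I^-(s_0)$. By (18) and (19), it is continuous on $\mathcal K$ for the $L^1$ norm. There are elements of $\mathcal K$ that vanish at any given finite set of points and tend to $B$ in $L^1$. With point sensors, (37) would give $|\Phi(B)|\le C\varepsilon$, which fails for small $\varepsilon_0$.

**Step 5: general sensors.** We first record a differentiation rule at a constant coefficient $\theta\in(0,B)$. Let $\lambda_k\in\mathcal K$, $\delta_k\to0$ and $v\in L^\infty(0,1)$. Suppose that $(D_{\lambda_k}-D_\theta)/\delta_k$ is uniformly bounded on $\Gamma^-$ and tends to $-(v,\phi_\theta\psi_\theta)$ at every $s$. By (9), (19), dominated convergence and Fubini's theorem,
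$$\big(\Phi(\lambda_k)-\Phi(\theta)\big)/\delta_k\to(v,\Psi_\theta),\tag{38}$$
where $\Psi_\theta$ is a real continuous function independent of $v$.

By (18), the rule applies to $\lambda_k=\theta+\delta_k$ with $v=1$. Thus $\frac d{d\theta}\Phi(\theta)=(1,\Psi_\theta)$. Since $\Phi(B)\ne\Phi(0)$, there are $\theta\in(0,B)$ and a closed interval $\mathcal J\subset(0,1)$ on which $\Psi_\theta$ has no zero.

Suppose the third bound fails. Then there are controllers satisfying (35) with $\varepsilon_k\to0$ and $m_k^2\varepsilon_k\to0$. Choose integers $N=N_k\ge2m_k$ with $N\to\infty$ and $N^2\varepsilon_k\to0$. Divide $\mathcal J$ into $N$ cells $[y_i,y_i+\delta]$, where $\delta=|\mathcal J|/N$. Fix a nonzero $\varrho\in C_c^\infty(0,1)$ with $|\varrho'''|\le B-\theta$, and consider
$$h(x)=\sum_{i=1}^N\sigma_i\,\varrho'''\big((x-y_i)/\delta\big),\qquad|\sigma_i|\le1.$$
Then $\theta+h\in\mathcal K$. Choose $(\sigma_i)$ to be a vertex of the section of the cube defined by $\ell(h)=0$. At least $N-m_k\ge N/2$ of its coordinates equal $\pm1$.

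The successive primitives $V,H,H_1$ of $h$ are supported in $\mathcal J$ and have sizes $O(\delta)$, $O(\delta^2)$ and $O(\delta^3)$. Along a subsequence, $V^2/\delta^2$ converges weak-star to some $v\ge0$ supported in $\mathcal J$, with
$$\int v\,dx\ge\tfrac12|\mathcal J|\,\|\varrho''\|^2>0.$$

Let $f=\phi_{\theta+h}\psi_\theta$. By (18), $D_{\theta+h}-D_\theta=-\int Hf''$, which is $O(\delta^2)$ uniformly on $\Gamma^-$ by (5). Now fix $s$. We have $f''=f_1-hf$, where $f_1=2\phi_{\theta+h}'\psi_\theta'+2(s-\theta)f$ is bounded in $C^1$. Integration by parts gives
$$D_{\theta+h}-D_\theta=\int H_1f_1'-\int HVf'-\int V^2f=-\int V^2f+O(\delta^3).$$
One more integration by parts gives
$$\phi_{\theta+h}(x)-\phi_\theta(x)=-\int_0^x\phi_\theta(x-y)h(y)\phi_{\theta+h}(y)dy=O(\delta).$$
Hence (38) applies with $\delta_k=\delta^2$, and
$$\delta^{-2}\big(\Phi(\theta+h)-\Phi(\theta)\big)\to(v,\Psi_\theta)\ne0.$$
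But (37) bounds the left side by $CN^2\varepsilon_k\to0$. This contradiction proves the third bound. ∎

**Remark 4.** Estimate (30) implies (35), so the three orders in Theorem 3 match those of Theorem 2. A sensor attached to no nonzero weight can be deleted. A network in this class that satisfies (35) therefore needs at least $c\varepsilon^{-1/2}$ weights, and the count in Theorem 2 is optimal up to the factor $\log^4(1/\varepsilon)$.

## VII. Conclusion

One finite sampled-data DeepONet-LSTM can replace the backstepping observer and controller for every continuous reaction coefficient with a given bound. On any prescribed ball of initial states, it gives exponential decay with no residual and follows the nominal closed loop for all time. Its numbers of sensors and cells and its sampling period have optimal order among the recurrent controllers of Section VI. It remains open whether the logarithmic factor in the weight count is needed, and whether these rates can be attained with moderate weights or by training.
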